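# Policy Improvement Without Restarts: A Plateau-Free Performance Measure from Samples of a Covering Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conservative policy iteration avoids flat regions of the expected return by restarting the agent from an exploratory distribution $\nu$. We show that unlabeled samples of $\nu$ suffice, given a least-squares learner in addition to a black box that chooses policies. No policy needs to be able to produce $\nu$.

Our performance measure adds to the return the error of an unbalanced discriminator between $\nu$ and the agent's own states. It is everywhere within a chosen tolerance $\lambda$ of the return, and with high probability every update of our algorithm increases it. In any finite discounted MDP with horizon $H$, the algorithm stops after polynomially many calls to the two learners, independently of the number of states. Its output is within $O(\lambda+CH^2\varepsilon+CH^2\kappa/\lambda)$ of every policy whose state distribution is at most $C\nu$. Here $\varepsilon$ is the black box's regret on a bonus-modified problem and $\kappa$ is the approximation error of the discriminator class, both in the last round. The middle term has the order of the classical guarantee with restarts.

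We also bound, from both sides, the worst-case improvement signal of every smooth concave bonus based on the ratio of visitation to $\nu$. For small $\lambda$ and large $H$, the signal is zero for the balanced least-squares discriminator and exponentially small in $H$ for the logistic one. Ours is optimal in this family up to a constant factor.

## 1. Introduction

A policy can be far from optimal while all of its profitable changes lie at states that it almost never visits. In a long corridor with a reward at the far end, a policy that tends to turn back sees that reward exponentially rarely. Its own experience then says almost nothing about how to improve.

The draft [1], which appears to be an early version of Kakade and Langford's paper [2], responds by changing the objective. It asks for a measure that has the right optima, reveals improvements with few samples, and can be climbed without sacrificing the true return. Its candidate is the return from an exploratory start distribution $\nu$. In the published version, this gives a loss of order $CH^2\varepsilon$ against any policy whose state distribution is at most $C\nu$, where $H$ is the horizon and $\varepsilon$ is the error of a supervised black box.

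That candidate has two drawbacks. The agent must be placed in states drawn from $\nu$, and the true return may fall while the new measure rises.

We give a measure for which the agent only has to be *shown* states from $\nu$. The samples carry no actions, rewards or successors, and some may be unreachable. The measure rewards the agent for being hard to tell apart from a small fraction of $\nu$. This changes the value of each policy very little, but it gives a large marginal reward at states that $\nu$ contains and the agent has not reached.

The cost is a second supervised learner, whose approximation error enters the final bound. The black box must also handle rewards that include the bonus. We assume no rank, linearity or mixing property of the MDP.

The paper proceeds as follows:

- Section 2 fixes notation.
- Section 3 reviews earlier methods and shows that the usual discriminators leave plateaus.
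- Section 4 bounds the signal from below and defines the new measure.
- Section 5 gives the algorithm and the main results, Theorems 5.6 and 5.7.
- Section 6 derives consequences for reward-free exploration, imitation and tabular problems.

## 2. Preliminaries

Consider a finite MDP $(S,\mu,A,R,P)$ with start distribution $\mu$, $n=|A|$ actions and rewards in $[0,1]$. The discount is $\gamma$, and $H=1/(1-\gamma)$. Policies are stationary and may be stochastic. The state distribution of $\pi$ is

$$d_\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s\mid\pi,\mu).$$

For any reward function $g$, define the normalized values

$$J^g_\pi(s)=(1-\gamma)E\Big[\sum_{t\geq 0}\gamma^tg(s_t,a_t)\,\Big|\,s_0=s\Big],\qquad Q^g_\pi=(1-\gamma)g+\gamma PJ^g_\pi .$$

Put $A^g_\pi=Q^g_\pi-J^g_\pi$ and $\eta^g(\pi)=E_\mu J^g_\pi=E_{s\sim d_\pi,a\sim\pi}\,g(s,a)$. The true return is $\eta=\eta^R$.

For every policy $\pi'$ and every function $W$ on states, telescoping gives

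$$\eta^g(\pi')-E_\mu W=H\,E_{s\sim d_{\pi'},a\sim\pi'}\big[(1-\gamma)g(s,a)+\gamma PW(s,a)-W(s)\big].\tag{2.1}$$

Taking $W=J^g_\pi$ yields the performance difference identity of [1, 2]:

$$\eta^g(\pi')-\eta^g(\pi)=H\,E_{s\sim d_{\pi'},a\sim\pi'}A^g_\pi(s,a).\tag{2.2}$$

The agent may run episodes from $\mu$ and inspect independent samples from a distribution $\nu$ on $S$. A policy $\pi^*$ is **$C$-covered** if $d_{\pi^*}\le C\nu$.

A *geometric time* equals $t\ge0$ with probability $(1-\gamma)\gamma^t$. Running $\pi$ for a geometric time gives a state $s\sim d_\pi$. If we then take action $a$, follow $\pi$, and record $g$ after a second geometric time, we obtain an unbiased estimate of $Q^g_\pi(s,a)$. This estimate lies in the range of $g$ and costs $O(H)$ expected steps.

## 3. The Problems with Existing Remedies

Following [1], we judge a method by three questions.

1. Which quantity does each update increase?
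2. How much experience is needed to recognize an improvement?
3. How good is the policy after polynomially many updates?

### 3.1. What is wrong with restarts?

Restarts require a simulator or an exploratory policy that is already known. Nevertheless, the general guarantees for policy search rely on them or on a comparable coverage or gradient-domination assumption [2–6]. The restart model is still an active subject [7].

Methods that explore for themselves have needed other assumptions. Examples are linear structure [8], bounded eluder dimension [9], and an oracle that solves entire planning problems [10]. The coverage-preserving methods of [11] concern contextual bandits.

The closest work is by Song, Bagnell and Singh [12], who study the same access to state samples. They imitate $\nu$ by the method of [13] and use the imitating policy to produce restarts. Their main guarantee assumes that $\nu$ is *admissible*, meaning that a policy in their class generates it. For general $\nu$ they give examples suggesting that restarts are more powerful, while noting that these examples are not lower bounds.

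We need no admissibility, and we obtain a measure that increases at every step. Our conditions on function classes are not comparable with theirs, and their sample bounds have smaller exponents.

### 3.2. What is wrong with the usual discriminators?

Rewarding resemblance to data is common practice [14–17]. The best loss of a discriminator is a concave function of a density ratio [18], which suggests the following family of measures.

Fix a tolerance $\lambda>0$. A **shape** is a continuous, concave, nondecreasing function $\varphi$ on $[0,\infty)$ that is continuously differentiable on $(0,\infty)$ and satisfies $\varphi(0)=0$ and $\varphi(1)\le\lambda$. We interpret $\varphi'(0)$ as a limit, possibly infinite. Define

$$\omega_\varphi(\pi)=\eta(\pi)+\sum_{s:\nu(s)>0}\nu(s)\,\varphi\!\left(\frac{d_\pi(s)}{\nu(s)}\right).$$

Jensen's inequality gives $\eta\le\omega_\varphi\le\eta+\lambda$.

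The *bonus* of $\pi$ is $b(s)=\varphi'(d_\pi(s)/\nu(s))$ where $\nu(s)>0$, and zero elsewhere. We consider policies whose bonus is finite at all reachable states. The **signal** of such a policy is its largest policy advantage,

$$\sigma_\varphi(\pi)=E_{s\sim d_\pi}\max_aA^{R+b}_\pi(s,a).$$

By the chain rule and (2.2), $H\sigma_\varphi(\pi)$ is the largest derivative of $\omega_\varphi$ along a mixture $(1-\alpha)\pi+\alpha\pi'$ at $\alpha=0$. A plateau is a poor policy with a tiny signal.

The relevant property of a shape is how rare a state must become before its bonus reaches $t$:

$$x_\varphi(t)=\sup\big(\{0\}\cup\{x>0:\varphi'(x)\ge t\}\big).$$

**Theorem 3.1.** *Let $\lambda\le1/8$, $H\ge8$ and $C\ge1$. For every shape there are a five-state MDP, a distribution $\nu$, a $C$-covered policy $\pi^*$ and a policy $\pi$ such that*

$$\eta(\pi^*)-\eta(\pi)\ge\frac14,\qquad \sigma_\varphi(\pi)\le\frac{2\,x_\varphi(H/2)}{CH}.$$

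The proof is in the appendix. Three familiar shapes give the following values.

| Discriminator | $\varphi(x)$ | $x_\varphi(H/2)$ |
|---|---|---|
| Balanced least squares | $2\lambda x/(1+x)$ | $0$ |
| Logistic (Jensen–Shannon) | $\frac{\lambda}{\ln4}[(1+x)\ln(1+x)-x\ln x]$ | $1/(2^{H/\lambda}-1)$ |
| Exponential loss (Hellinger) | $\lambda\sqrt x$ | $\lambda^2/H^2$ |

The first has suboptimal stationary points. The second has exponentially flat plateaus, even when $\nu$ comes from an optimal policy. Forcing occasional random actions does not remove them, as the next result shows. It is also proved in the appendix.

**Proposition 3.2.** *Let the shape satisfy $\varphi'(x)\le\ln(1+1/x)$. Let $k\ge1$ be an integer, $0<\zeta\le1/(4k)$ and $H\ge8k^2\ln(1/\zeta)$. There are a two-action MDP, a policy $\pi^*$ with $d_{\pi^*}=\nu$, and a policy $\pi\ge\zeta$ with $\eta(\pi^*)-\eta(\pi)\ge1/4$, for which the following holds. Among policies bounded below by $\zeta$, a positive advantage for $R+b$ is possible at only one state, and $\pi$ reaches that state with probability $\zeta^k$.*

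## 4. Optimizing a Measure Without Plateaus

### 4.1. When is there always a signal?

A bonus of size $H$, collected once, is worth as much as all future reward. A comparison with $\pi^*$ therefore needs no information about what happens after such a bonus. This is the optimism argument of R-max [19], which we use in the following form.

**Lemma 4.1.** *Let $g\ge0$ and $R'\le\min\{1,g\}$. Define*

$$\Gamma(s)=\Big(\min\{1,\max_aQ^g_\pi(s,a)\}-J^g_\pi(s)\Big)_+ .$$

*For every policy $\pi^*$,*

$$\eta^{R'}(\pi^*)\le\eta^g(\pi)+H\,E_{d_{\pi^*}}\Gamma.$$

*Moreover, $\Gamma\le\min\{1,\max_aA^g_\pi\}$, and $\Gamma(s)=0$ whenever $\min_ag(s,a)\ge H$.*

*Proof.* Apply (2.1) to $\pi^*$ and $R'$ with $W=\min\{1,J^g_\pi\}$. The quantity $(1-\gamma)R'+\gamma PW$ is at most $1$ and at most $Q^g_\pi$. So the bracket in (2.1) is nonpositive where $J^g_\pi\ge1$, and at most $\Gamma$ elsewhere. Also $E_\mu W\le\eta^g(\pi)$, which proves the inequality.

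The bound on $\Gamma$ follows from $J^g_\pi\ge0$ and $\max_aA^g_\pi\ge0$. Finally, $\min_ag(s,a)\ge H$ implies $J^g_\pi(s)\ge1$. ∎

**Theorem 4.2.** *Let $\lambda<H$. For every shape, MDP and distribution $\nu$, every policy $\pi$ with finite bonus at reachable states, and every $C$-covered $\pi^*$,*

$$\sigma_\varphi(\pi)\ge\frac{x_\varphi(H)}{CH}\big(\eta(\pi^*)-\eta(\pi)-\lambda\big).$$

*Proof.* Discard the unreachable states. Concavity gives $x\varphi'(x)\le\varphi(x)$, so $E_{d_\pi}b\le\lambda$. Lemma 4.1 with $g=R+b$ and $R'=R$ now gives

$$\eta(\pi^*)-\eta(\pi)-\lambda\le H\sum_{s:\,b(s)<H}d_{\pi^*}(s)\max_aA^g_\pi(s,a).$$

If $\nu(s)>0$ and $b(s)<H$, then $d_\pi(s)\ge x_\varphi(H)\nu(s)$. Hence every state in the sum satisfies $x_\varphi(H)d_{\pi^*}(s)\le Cd_\pi(s)$. ∎

Together, Theorems 3.1 and 4.2 describe the whole family.

**Corollary 4.3.** *Let $\lambda\le1/8$, $H\ge8$ and $C\geq1$. Let $\sigma^*_\varphi$ be the infimum of the signal over all MDPs with horizon $H$, all $\nu$, and all policies that some $C$-covered policy beats by at least $1/4$. Then*

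$$\frac{x_\varphi(H)}{8CH}\le\sigma^*_\varphi\le\frac{2x_\varphi(H/2)}{CH}\le\frac{4\lambda}{CH^2}.$$

*The shape $\varphi(x)=\lambda x/(x+\delta)$ with $\delta=\lambda/(4H)$ has $\sigma^*_\varphi\ge\lambda/(32CH^2)$.*

*Proof.* The first two inequalities are the two theorems. If $\varphi'(x)\ge t>\lambda$, then $x<1$ and $xt\le\varphi(x)\le\lambda$. Thus $x_\varphi(t)\le\lambda/t$, which gives the third. For the stated shape, $\varphi'(\delta)=H$. ∎

### 4.2. The measure as a regression loss

The shape in Corollary 4.3 arises from least squares. From now on, let $\lambda\in(0,1]$ and $\delta=\lambda/(4H)$. For $u:S\to[0,1]$, define

$$\ell_\pi(u)=\frac1\delta E_{d_\pi}u^2+E_\nu(1-u)^2 .$$

This is the loss for predicting the label $0$ on the agent's states and $1$ on samples of $\nu$, with the former weighted heavily. Its unrestricted minimum is $\sum_s\nu d_\pi/(d_\pi+\delta\nu)$, where $0/0=0$.

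Fix a closed convex class $\mathcal U\subseteq[0,1]^S$ containing the zero function. Our performance measure is

$$\omega(\pi)=\eta(\pi)+\lambda D(\pi),\qquad D(\pi)=\min_{u\in\mathcal U}\ell_\pi(u).$$

When $\mathcal U$ is unrestricted, this is the measure of Corollary 4.3. For every such $\mathcal U$, the identity $\ell_\pi(0)=1$ gives

$$\eta\le\omega\le\eta+\lambda.\tag{4.1}$$

In particular, every maximizer of $\omega$ is $\lambda$-optimal for $\eta$.

## 5. A Polynomial Time Reduction

A large derivative does not by itself allow a useful step. The bonus at a state disappears once that state is visited often enough, and this can require only a minute change in probability when $\nu(s)$ is small. We must therefore control *relative* changes in $d_\pi$. We must also work with an estimated bonus.

The algorithm uses two supervised learners.

**Definition 5.1.** A *chooser* receives examples $(s,a,Y)$, where $s\sim\rho$, the action $a$ is uniform, and $Y\in[0,1]$ has conditional mean $q(s,a)$. It returns a policy $\tilde\pi$. Its *regret* is

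$$E_{s\sim\rho}\Big[\max_aq(s,a)-\sum_a\tilde\pi(a|s)q(s,a)\Big].$$

This is the black box of [1], except that we call it on other distributions and rewards.

**Definition 5.2.** A *regressor with accuracy $\iota$* receives samples of $d_\pi$ and $\nu$. It returns $\hat u\in\mathcal U$ with $\ell_\pi(\hat u)\le D(\pi)+\iota$. The *approximation error* of $\mathcal U$ at $\pi$ is $D(\pi)-\min_{u\in[0,1]^S}\ell_\pi(u)$.

The regressor competes only with its own class. For example, if $\mathcal U$ is the convex hull of $m$ functions, empirical risk minimization needs a number of samples polynomial in $1/(\delta\iota)$ and $\log m$.

Choose a threshold $\tau\in(0,1]$ and set

$$\beta=\frac\lambda H,\qquad \zeta=\frac\beta n,\qquad \alpha=\frac{\zeta\tau}{20},\qquad \iota=\frac{\lambda^2\tau^2}{400n}.$$

A policy is *floored* if it gives every action probability at least $\zeta$. Start from any floored policy $\pi$ and repeat the following round.

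1. Obtain $\hat u$ from the regressor, and define
$$g=R+4H\hat u^2,\qquad w=\frac{2\hat u+\delta}{3},\qquad p=E_{d_\pi}w,\qquad \rho=\frac{d_\pi w}{p}.$$
2. Call the chooser on $\rho$ and $q=Q^g_\pi/(5H)$. From its output $\tilde\pi$, form the floored policy $\pi'=(1-\beta)\tilde\pi+\beta/n$.
3. Using fresh examples, estimate to within $\tau$ the policy advantage
$$\Pi=\frac1{5H}E_{s\sim\rho,a\sim\pi'}A^g_\pi(s,a).$$
If the estimate is at most $2\tau$, return $\pi$.
4. Otherwise replace $\pi$ by
$$\pi_{\rm new}(\cdot|s)=\big(1-\alpha w(s)\big)\pi(\cdot|s)+\alpha w(s)\pi'(\cdot|s).$$

Every iterate is floored, $0\le g\le5H$, and $\delta/3\le w\le1$. To reach a state distributed as $\rho$, run $\pi$ for a geometric time and accept the current state with probability $w(s)$. On rejection, begin a new episode from $\mu$. This takes $1/p\le12H/\lambda$ episodes on average.

State-dependent mixing rates were also used in [20]. Here they concentrate learning on the part of $\nu$ that the agent has reached.

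### 5.1. How much does one update gain?

Write $d=d_\pi$ and $d'=d_{\pi_{\rm new}}$. Since $\pi$ is floored, $d'$ vanishes wherever $d$ does. Let

$$\chi^2=\sum_{s:\,d(s)>0}\frac{(d'(s)-d(s))^2}{d(s)}.$$

**Theorem 5.3.** *If the regressor attains accuracy $\iota$, then*

$$\omega(\pi_{\rm new})-\omega(\pi)\ge\alpha H^2p\Big(5\Pi-\frac{42\alpha}{\zeta}\Big)-\lambda\iota.$$

As in conservative policy iteration, a gain linear in $\alpha$ competes with a quadratic penalty. The penalty depends on neither the number of states nor the smallest mass of $\nu$. The proof needs two lemmas.

**Lemma 5.4.** $\chi^2\le4H\alpha^2p/\zeta$.

*Proof.* Take expectations along a trajectory of $\pi$. Define

$$L_t=\prod_{j<t}\frac{\pi_{\rm new}(a_j|s_j)}{\pi(a_j|s_j)},\qquad X=(1-\gamma)\sum_t\gamma^tE(L_t-1)^2 .$$

For an independent geometric time $T$, we have $d'(s)/d(s)=E[L_T\mid s_T=s]$. Jensen's inequality gives $\chi^2\le X$.

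We also have $EL_t=1$ and $EL_{t+1}^2=E[L_t^2(1+k(s_t))]$, where

$$k(s)=\alpha^2w(s)^2\Big(\sum_a\frac{\pi'(a|s)^2}{\pi(a|s)}-1\Big)\le\frac{\alpha^2w(s)^2}{\zeta}.$$

Our parameters satisfy $\alpha^2/\zeta\le1/(4H)$. Thus $\gamma(1+\alpha^2/\zeta)<1$, and $X$ is finite. Summing the increments of $EL_t^2$ and using $L^2w^2\le2w+2(L-1)^2$ gives

$$X=\sum_j\gamma^{j+1}E[L_j^2k(s_j)]\le\frac{2H\alpha^2}{\zeta}(p+X).$$

The coefficient on the right is at most $1/2$, so rearranging proves the lemma. ∎

**Lemma 5.5.** *If $\hat u$ has accuracy $\iota$, then*

$$D(\pi_{\rm new})-D(\pi)\ge\frac1\delta\Big(\sum_s(d'-d)\hat u^2-2\chi^2\Big)-\iota.$$

*This holds for any positive weight $\delta$ in the definition of $\ell_\pi$.*

*Proof.* Let $u_0$ minimize $\ell_\pi$ over $\mathcal U$, and let $\|\cdot\|$ be the $L^2(d)$ norm. The loss is quadratic and $\mathcal U$ is convex. First-order optimality therefore gives

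$$\|u-u_0\|^2\le\delta\big(\ell_\pi(u)-D(\pi)\big)\qquad(u\in\mathcal U).$$

By Cauchy–Schwarz and $|u+u_0|\le2$,

$$\Big|\sum_s(d'-d)(u^2-u_0^2)\Big|\le2\chi\|u-u_0\|\le\chi^2+\delta\big(\ell_\pi(u)-D(\pi)\big).\tag{5.1}$$

Consequently, every $u\in\mathcal U$ satisfies

$$\ell_{\pi_{\rm new}}(u)=\ell_\pi(u)+\frac1\delta\sum_s(d'-d)u^2\ge D(\pi)+\frac1\delta\Big(\sum_s(d'-d)u_0^2-\chi^2\Big).$$

Minimize over $u$. Then use (5.1) with $u=\hat u$ to replace $u_0$ by $\hat u$, at an additional cost of $\chi^2/\delta+\iota$. ∎

*Proof of Theorem 5.3.* Since $\lambda/\delta=4H$, Lemma 5.5 gives

$$\omega(\pi_{\rm new})-\omega(\pi)\ge\eta^g(\pi_{\rm new})-\eta^g(\pi)-8H\chi^2-\lambda\iota.$$

Let $\bar A(s)=\sum_a\pi'(a|s)A^g_\pi(s,a)$, so that $|\bar A|\le5H$. By (2.2), Cauchy–Schwarz and $E_dw^2\le p$,

$$\eta^g(\pi_{\rm new})-\eta^g(\pi)=\alpha H\sum_sd'w\bar A\ge5\alpha H^2\big(p\Pi-\chi\sqrt p\big).$$

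Lemma 5.4 and $H\le1/\zeta$ imply $\chi\le2\alpha\sqrt p/\zeta$. The term $5\alpha H^2\chi\sqrt p$ is thus at most $10\alpha^2H^2p/\zeta$. Lemma 5.4 also gives $8H\chi^2\le32\alpha^2H^2p/\zeta$. Adding the two penalties proves the theorem. ∎

**Theorem 5.6.** *Suppose that every regression attains accuracy $\iota$ and every estimate in step 3 is within $\tau$. Whatever the chooser's regret and the approximation error of $\mathcal U$:*

1. *each update increases $\omega$ by at least $2\iota$;*
2. *there are at most $400n/(\lambda\tau)^2$ updates;*
3. *the iterates satisfy $\eta(\pi_j)\ge\eta(\pi_i)-\lambda$ for all $j\ge i$.*

*Proof.* An update occurs only if $\Pi\ge\tau$. To leave room for Section 6.2, weaken Theorem 5.3 by replacing $42$ with $50$ and $\lambda\iota$ with $2\iota$. Since $p\ge\lambda/(12H)$, the gain is still at least

$$\frac{\zeta\tau^2H^2p}{8}-2\iota\ge\frac{\lambda^2\tau^2}{96n}-2\iota\ge2\iota.$$

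Part 2 follows from $0\le\omega\le2$. Part 3 follows from part 1 and (4.1). ∎

The allowance $\lambda$ in part 3 covers the entire run. It does not accumulate over updates.

Step 3 can be carried out as in [1]. The variable $nY(\pi'(a|s)-\pi(a|s))$ has mean $\Pi$ and lies in $[-n,n]$. By Hoeffding's inequality, an average of $N$ copies errs by more than $\tau$ with probability at most $2e^{-N\tau^2/(2n^2)}$.

A union bound over the first $\lfloor1/\iota\rfloor+1$ rounds makes the hypotheses of Theorem 5.6 hold with any desired confidence. Evaluating the $j$-th iterate requires $O(j)$ stored functions. Thus, if the learners run in polynomial time and return efficiently computable functions, the algorithm runs in expected polynomial time. The number of states enters only through the learners.

### 5.2. How good is the final policy?

**Theorem 5.7 (main theorem).** *Assume the hypotheses of Theorem 5.6. Suppose that, in the last round, the chooser has regret at most $\varepsilon$ and $\mathcal U$ has approximation error at most $\kappa$. For $C\geq1$, put*

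$$\Lambda_C=3\lambda+CH^2\Big(27\varepsilon+81\tau+\frac{11\kappa}{\lambda}\Big).$$

*For every $C\ge1$ and every policy $\pi^*$, the returned policy satisfies*

$$\eta(\pi^*)-\eta(\pi)\le\Lambda_C+H\sum_s\big(d_{\pi^*}(s)-C\nu(s)\big)_+ .$$

*In particular, take $\tau=\lambda/(81CH^2)$. After $O(nC^2H^4/\lambda^4)$ rounds, every $C$-covered $\pi^*$ satisfies*

$$\eta(\pi^*)-\eta(\pi)\le4\lambda+27CH^2\varepsilon+\frac{11CH^2\kappa}{\lambda}.$$

The dependence on $\varepsilon$ agrees, up to a constant, with that obtained from true restarts in [2]. Both errors are measured on distributions that the agent samples. Neither is measured under the unknown $d_{\pi^*}$.

Lemma 4.1 handles the states with $\hat u\ge1/2$. For the other states, we show that an accurate discriminator forces $\rho$ to cover $\nu$.

**Lemma 5.8.** *In the last round, let $f:S\to[0,1]$ vanish wherever $\hat u\ge1/2$. Then*

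$$E_\nu f\le\frac{16}3E_\rho f+\frac{32H(\kappa+\iota)}{3\lambda}.$$

*Proof.* Put $e=\kappa+\iota$. No function into $[0,1]$ has loss below $\ell_\pi(\hat u)-e$. We use this fact twice.

First take $u_1=(\hat u-\delta)_+$. Pointwise,

$$\hat u^2-u_1^2\ge2\delta\hat u-\delta^2,\qquad (1-u_1)^2-(1-\hat u)^2\le2\delta.$$

Therefore $-e\le-2E_d\hat u+3\delta$, which says that $3p\le4\delta+e$.

Next take $u_2=\hat u+\delta f$. This lies in $[0,1]$ because $\delta\le1/4$. Pointwise,

$$\frac{u_2^2-\hat u^2}{\delta}\le3wf,\qquad (1-\hat u)^2-(1-u_2)^2\ge\frac34\delta f.$$

It follows that

$$\frac34\delta\,E_\nu f\le3p\,E_\rho f+e\le4\delta\,E_\rho f+2e.$$

Dividing by $3\delta/4$ and substituting $\delta=\lambda/(4H)$ proves the lemma. ∎

*Proof of Theorem 5.7.* The largest advantage of a floored action distribution at $s$ is

$$M(s)=(1-\beta)\max_aQ^g_\pi(s,a)+\frac\beta n\sum_aQ^g_\pi(s,a)-J^g_\pi(s).$$

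It is nonnegative because $\pi$ is floored. At termination, $\Pi\le3\tau$. The chooser's guarantee then gives

$$E_\rho M\le5H(\Pi+\varepsilon)\le5H(3\tau+\varepsilon).$$

Let $f=\min\{1,M\}\,\mathbf 1[\hat u<1/2]$. By Lemma 5.8 and $\iota/\lambda\le\tau/400$,

$$E_\nu f\le H\Big(27\varepsilon+81\tau+\frac{11\kappa}\lambda\Big).\tag{5.2}$$

We claim that the function $\Gamma$ of Lemma 4.1 satisfies $\Gamma\le f+\beta$. Where $\hat u\ge1/2$, we have $g\ge H$ and hence $\Gamma=0$. Elsewhere, the inequality $\min\{1,x\}\le(1-\beta)x+\beta$ gives $\Gamma\le M+\beta$. Together with $\Gamma\le1$, this proves the claim.

The agent itself collects little bonus:

$$\eta^g(\pi)-\eta(\pi)=\frac\lambda\delta E_d\hat u^2\le\lambda\ell_\pi(\hat u)\le\lambda(1+\iota)\le2\lambda.$$

Since $H\beta=\lambda$, Lemma 4.1 shows that every $R'\le\min\{1,g\}$ satisfies

$$\eta^{R'}(\pi^*)\le\eta(\pi)+3\lambda+CH\,E_\nu f+H\sum_s(d_{\pi^*}-C\nu)_+ .\tag{5.3}$$

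Take $R'=R$ and insert (5.2). The number of rounds comes from Theorem 5.6. ∎

## 6. Connections to Exploration and Imitation

### 6.1. Can the agent build its own restarts?

The draft [1] leaves open why an exploration policy should be available. Our algorithm constructs one, without observing any reward.

**Corollary 6.1.** *Run the algorithm with $R=0$, under the hypotheses of Theorem 5.7. The distribution $\rho$ of the last round satisfies*

$$\sum_s\big(d_{\pi^*}(s)-6C\rho(s)\big)_+\le2\Lambda_C$$

*for every $C$-covered $\pi^*$. The agent can reach a state distributed as $\rho$ in at most $12H/\lambda$ episodes on average.*

*Proof.* Let $U=\{\hat u\ge1/2\}$. Taking $R'=\mathbf 1_U$ in (5.3) gives $d_{\pi^*}(U)\le\Lambda_C$.

Apply Lemma 5.8 to the indicator of $\{s\notin U:\nu(s)>6\rho(s)\}$. This gives

$$\sum_{s\notin U}(d_{\pi^*}-6C\rho)_+\le C\sum_{s\notin U}(\nu-6\rho)_+\le\frac{32CH(\kappa+\iota)}{3\lambda}\le\Lambda_C .$$

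Add the two bounds. The sampling cost was computed in Section 5. ∎

### 6.2. Can it imitate from states alone?

Suppose that $\nu=d_{\pi^*}$ for an unknown policy and that no rewards are observed. Let

$$\ell^1_\pi(v)=E_{d_\pi}v^2+E_\nu(1-v)^2$$

be the balanced loss, and let $D^1(\pi)$ be its minimum over $\mathcal U$. At the start of each round, fit $\hat v\in\mathcal U$ for this loss to accuracy $\iota$. Use $R=\hat v^2$ for the rest of that round.

**Corollary 6.2.** *Assume the hypotheses of Theorem 5.7. Suppose also that $\mathcal U$ has approximation error at most $\kappa$ for $\ell^1_\pi$ in the last round. Then every update increases $D^1+\lambda D$, there are at most $400n/(\lambda\tau)^2$ updates, and the returned policy satisfies*

$$\|d_\pi-\nu\|_1\le4\sqrt{\Lambda_1}.$$

*Proof.* Lemma 5.5 with weight $1$ gives

$$D^1(\pi_{\rm new})-D^1(\pi)\ge\eta^R(\pi_{\rm new})-\eta^R(\pi)-2\chi^2-\iota.$$

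Since $2\chi^2\le8\alpha^2H^2p/\zeta$, Theorem 5.3 holds for $D^1+\lambda D$ with $50$ in place of $42$ and $2\iota$ in place of $\lambda\iota$. This measure lies in $[0,2]$, so the proof of parts 1 and 2 of Theorem 5.6 applies.

The bounds (5.2) and (5.3) concern only the last round. With $C=1$, they give $\sum_s(\nu-d)\hat v^2\le\Lambda_1$. Therefore

$$\frac12\le E_\nu[\hat v^2+(1-\hat v)^2]=\ell^1_\pi(\hat v)+\sum_s(\nu-d)\hat v^2\le\sum_s\frac{d\nu}{d+\nu}+\kappa+\iota+\Lambda_1 .$$

By Cauchy–Schwarz,

$$\sum_s\frac{d\nu}{d+\nu}=\frac12-\frac14\sum_s\frac{(d-\nu)^2}{d+\nu}\le\frac12-\frac18\|d-\nu\|_1^2 .$$

Since $\kappa+\iota\le\Lambda_1$, the result follows. ∎

Given accurate learners, a second, unbalanced discriminator thus gives adversarial imitation a global guarantee. No overlap between the initial policy and the expert is assumed.

### 6.3. What if there are no samples?

When the states can be listed, the agent can take $\nu$ to be uniform. Every policy is then $|S|$-covered. The class $\mathcal U=[0,1]^S$ has $\kappa=0$, and tables of empirical averages implement both learners in polynomial time.

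Theorems 5.6 and 5.7 then give an $O(\lambda)$-optimal policy in time polynomial in $|S|$, $n$, $H$ and $1/\lambda$. Polynomial tabular learning is classical [19]. Here it results from climbing one fixed measure through stationary policies whose return never drops by more than $\lambda$. This includes the corridor example that motivates [1].

## 7. Discussion

The measure $\omega$ answers the three questions of Section 3 without restarts. Each update increases it, updates are verified with polynomially many episodes, and the final policy competes with every covered policy up to the errors of the two learners. Four qualifications remain.

1. **The tolerance is positive.** The optima of $\omega$ and $\eta$ agree only to within $\lambda$, and $\eta$ is monotone only to within $\lambda$. In the family of Section 3.2 this is unavoidable, because the worst-case signal is $O(\lambda/(CH^2))$.
2. **The chooser faces new problems.** A class that contains good greedy policies for $R$ need not contain them for $R+4H\hat u^2$.
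3. **The discriminator class matters.** We defined $\kappa$ relative to all functions. The proof of Theorem 5.7 compares $\hat u$ only with $(\hat u-\delta)_+$ and $\hat u+\delta f$, so competing with these two functions would suffice.
4. **The exponents are not optimized.** We make no claim that the number of rounds or episodes is best possible.

## Appendix: Examples

Both proofs use a chain $s_0,\dots,s_k$ that starts at $s_0$, together with absorbing states $G$ and $Z$. The reward is $1$ at $G$ and $0$ elsewhere. There are two actions.

- The action *continue* leads from $s_i$ to $s_{i+1}$ for $i<k$, and from $s_k$ to $G$.
- The action *exit* leads from $s_i$ to $G$ with probability $q_i=(k-i)/(2k)$, and otherwise to $Z$.

Let $\pi^*$ always continue, so that $\eta(\pi^*)=\gamma^{k+1}$. In both examples $\nu(Z)=0$, so $Z$ has no bonus. Below, $J$ denotes values for the reward $R+b$.

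*Proof of Theorem 3.1.* Take $k=1$. Let $\nu$ equal $d_{\pi^*}/C$ on these four states, and put its remaining mass on an unreachable fifth state.

For $\theta\in[0,1/2]$, let $\pi_\theta$ continue with probability $\theta$ at $s_0$ and always exit at $s_1$. Then $\eta(\pi_\theta)\le1/2$, while $\eta(\pi^*)\ge(7/8)^2>3/4$.

The ratio $d_{\pi_\theta}/\nu$ equals $C\theta$ at $s_1$. At $G$ it equals $C(1-\theta)/(2\gamma)\ge1/4$. Since $\varphi'(1/4)\le4\lambda\le1$, the value $v(\theta)=J(G)$ lies in $[1,2]$.

At $s_0$, the value of continuing exceeds that of exiting by $\gamma\Delta(\theta)$, where

$$\Delta(\theta)=\frac{\varphi'(C\theta)}H-\frac{v(\theta)}2.$$

This function is continuous, allowing the value $+\infty$ at zero, and $\Delta(1/2)<0$.

If $\Delta(0)\le0$, take $\theta=0$. The bonus is finite at all reachable states, no visited state has a positive advantage, and the signal is zero.

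Otherwise take a root $\theta\in(0,1/2)$ of $\Delta$. Then $\varphi'(C\theta)\ge H/2$, so $C\theta\le x_\varphi(H/2)$. Only $s_1$ has a positive advantage, and

$$\sigma_\varphi(\pi_\theta)=\frac{\gamma\theta}{H}\cdot\gamma v(\theta)\le\frac{2x_\varphi(H/2)}{CH}.\qquad∎$$

*Proof of Proposition 3.2.* Let $\nu=d_{\pi^*}$, and let $\pi$ continue with probability $\zeta$ at every state. The density ratio at $s_i$ is $\zeta^i$, so

$$\frac{b(s_i)}H\le\frac{\ln(1+\zeta^{-k})}H\le\frac{2k\ln(1/\zeta)}H\le\frac1{4k}.$$

Put $v=J(G)\ge1$. At the end of the chain,

$$J(s_k)\le\frac1{4k}+\zeta v\le q_{k-1}v.$$

Suppose that $J(s_{i+1})\le q_iv$. Then exiting is a best action at $s_i$. For $i\ge1$, it follows that $J(s_i)\le1/(4k)+q_iv\le q_{i-1}v$.

By induction, exiting is a best action at $s_0,\dots,s_{k-1}$. The policy $\pi$ already gives it the largest permitted probability. Actions have no effect at $G$ and $Z$. Thus only $s_k$ admits a positive advantage, and it is reached with probability $\zeta^k$.

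The same induction without the bonus gives $\eta(\pi)\le q_0=1/2$. Finally, $\eta(\pi^*)\ge1-(k+1)/H\ge3/4$. ∎
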